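# Normal Approximation for Gibbs Samplers with a Fixed-Dimensional Sufficient Reduction: Long-Run Accuracy without Identifiability or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many Gibbs samplers, $k$ latent effects enter the parameter update only through a statistic of fixed dimension. Berman, Johnson and Shen (2023) proposed drawing this sufficient reduction from a normal distribution. The substitution causes an error of order $k^{-1/2}$ at each iteration, and general perturbation bounds let these errors add up over the mixing time. We show that they barely accumulate when two conditional moments are matched. Suppose that the latent effects follow a nondegenerate exponential family, and that the model and prior are analytic, uniformly in $k$, near a compact set carrying all but an exponentially small part of the posterior. From any point of that set with posterior density at least $1/k$, the total variation distance between the exact and approximate samplers after $t$ iterations is then at most $\{\log(kt)\}^{C}/\sqrt k$. Nothing is assumed about identifiability, the observed information, the number of modes or the mixing time. We apply the result to mixed effects binomial regression. Examples show that the exponent $1/2$ is optimal and that the dependence on $t$ cannot be removed.

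**Keywords:** approximate Markov chain Monte Carlo, data augmentation, generalized linear mixed models, perturbation bounds, singular models, sufficient reduction.

## 1 Introduction

Gibbs samplers for generalized linear mixed models spend much of their time drawing latent effects. A standard example is the mixed effects binomial regression model
$$Y_i\sim \mathrm{Bin}\{n_i,\mathrm{expit}(u_i)\},\qquad u_i\sim N(x_i\beta,1/\tau),\qquad i=1,\dots,k, \tag{1}$$
with independence across $i$. The update of $(\beta,\tau)$ involves $u$ only through its least squares coefficients and residual sum of squares. Berman et al. (2023) called this statistic a sufficient reduction and proposed to draw it from a normal distribution, so that $u$ is never generated. They proved asymptotic normality for a single conditional draw and assessed the resulting chain numerically. Related substitutions appear in Johndrow et al. (2015), Johndrow and Mattingly (2017), Bernstein and Sheldon (2018) and Zhang et al. (2023).

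Two lines of work bear on whether such a chain gives correct inferences. The first studies normal limits for the joint posterior (Yee et al., 2002; Su and Johnson, 2006). In particular, Ascolani and Zanella (2024) proved that the parameter and the reduction are jointly asymptotically normal in total variation, and deduced that the exact sampler mixes in a bounded number of steps from warm starts. Their theory requires identifiability and nonsingular Fisher information, so it concerns cases in which the posterior is itself nearly normal.

The second line is perturbation theory for Markov chains. Its general bounds multiply the one-step error by a mixing time (Mitrophanov, 2005; Rudolf and Schweizer, 2018), and Johndrow and Mattingly (2017) analyzed a normal approximation within a Gibbs sampler in this way. Lin et al. (2026) reduced the factor to a square root for local updates of spin systems with strong spatial mixing. O'Cinneide (1993) gave a bound for finite chains that avoids mixing times but grows with the number of states. The survey of Rudolf et al. (2024) notes that cancellation among one-step errors is hard to capture. This matters for (1), because the sampler takes steps of size $k^{-1/2}$ and can need order $k$ iterations to cross a poorly identified direction. Even a square-root bound then says nothing.

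We prove that matching two moments produces almost complete cancellation. For a parameter of fixed dimension, under analyticity and tail conditions and from starting points of non-negligible posterior density, the error after $t$ iterations is at most $k^{-1/2}$ times a power of $\log(kt)$. The posterior may have several modes, or may lie along curves and surfaces that cross. Thus the normal approximation of the reduction is valid in models whose posterior is far from normal.

Section 2 describes the samplers and states the main result. Section 3 applies it to (1), Section 4 shows the limits of the approximation, and Section 5 discusses what remains open. Proofs are in the Supplementary Material below.

## 2 Method

### 2.1 Exact and approximate samplers

Let the joint posterior of $\theta\in\mathbb R^d$ and the latent effects be the probability measure proportional to
$$w(\theta)\exp\{\theta\cdot T(u)-k\psi(\theta)\}\,d\theta\,\nu(du). \tag{2}$$
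Here $w$ is a proper prior density, $\psi:\mathbb R^d\to(-\infty,\infty]$ is convex, and the measure $\nu$ contains the likelihood of the data. Put $k\varphi(\theta)=\log\int e^{\theta\cdot T}d\nu$. The marginal posterior has density $\pi(\theta)\propto w(\theta)e^{k\{\varphi(\theta)-\psi(\theta)\}}$, and the $j$th cumulant tensor of $T$ given $\theta$ is $\kappa_j=k\nabla^j\varphi(\theta)$.

The exact sampler, with kernel $P$, draws $T$ given $\theta$ and then draws $\theta'$ from the density proportional to $w(\theta')\exp\{\theta'\cdot T-k\psi(\theta')\}$. The approximate sampler, with kernel $Q$, replaces $T$ by a surrogate $\tilde T$, and stays at $\theta$ if the density for $\theta'$ is improper. The main case is the *normal surrogate* $\tilde T\sim N_d(\kappa_1,\kappa_2)$.

Let $\Lambda\ge\max(2,\log k)$. Let $\Theta$ be a Borel subset of $\{|\theta|\le\Lambda\}$, and let $\Theta^+$ be its open $1/\Lambda$-neighborhood. We assume the following on $\Theta^+$.

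**(A1)** $\nabla^2\psi\succeq I/\Lambda$ and $w\ge e^{-\Lambda}$.

**(A2)** Each $f\in\{\psi,\varphi,\log w\}$ is finite and smooth, with $\|\nabla^jf\|\le j!\,\Lambda^j$ for all $j\ge1$.

**(A3)** $\tilde T$ has a moment generating function near zero, and its cumulants satisfy
$$|\tilde\kappa_1-\kappa_1|\le\Lambda k^{-1/2},\qquad \|\tilde\kappa_2-\kappa_2\|\le\Lambda,\qquad \|\tilde\kappa_j\|\le k\,j!\,\Lambda^j\quad(j\ge3).$$

Assumption (A1) concerns the information in $u$. It places no condition on the observed information $k\nabla^2(\psi-\varphi)$. The normal surrogate always satisfies (A3).

### 2.2 Long-run accuracy

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that under (A1)–(A3), for every $\theta\in\Theta$ and $t\ge1$,*
$$\|Q^t(\theta,\cdot)-P^t(\theta,\cdot)\|_{TV}\le\Lambda^C\left[\frac1{\sqrt k}+\frac{t\,k^{d/2}}{\pi(\theta)}\left\{e^{-\Lambda}+\pi(\Theta^c)\right\}\right].$$

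The theorem holds for fixed data, which need not come from the model. Since the assumptions remain true when $\Lambda$ increases, $\Lambda$ can be chosen to suit $t$.

**Corollary 1.** *Suppose that (A1)–(A3) hold for a fixed compact $\Theta$ with a constant $\Lambda_0$ in place of $\Lambda$, and that $\pi(\Theta^c)\le e^{-ck}$ for a constant $c>0$. There is a constant $C'$ such that, for $k\ge3$, $t\ge1$ and every $\theta\in\Theta$ with $\pi(\theta)\ge1/k$,*
$$\|Q^t(\theta,\cdot)-P^t(\theta,\cdot)\|_{TV}\le\{\log(kt)\}^{C'}/\sqrt k. \tag{3}$$

The error in (3) tends to zero uniformly over $t\le\exp(k^{c'})$ for some $c'>0$. If the exact sampler converges within that horizon, the approximate sampler reaches the posterior at the same time and stays near it for the rest of the horizon.

The proof has two parts. The first compares $Q-P$ with $I-P$, in the manner of a relatively bounded perturbation (Kato, 1966). Write $\|\cdot\|_1$ for the norm of $L^1(\pi)$, and consider the conditions
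$$\|(Q-P)h\|_1\le\delta\|(I-P)h\|_1+\eta\sup|h|\quad\text{for all bounded measurable }h, \tag{4}$$
$$|Q-P|(\theta,\cdot)\le\delta P(\theta,\cdot)+R(\theta,\cdot), \tag{5}$$
where $R$ is a nonnegative kernel whose total mass has $\pi$-average at most $\eta$.

**Proposition 1.** *There is $C=C(d)$ such that, under (A1)–(A3) and for $k\ge\Lambda^C$, conditions (4) and (5) hold with $\delta=\Lambda^Ck^{-1/2}$ and $\eta=\Lambda^C\{e^{-\Lambda}+\pi(\Theta^c)\}$.*

By (4), the more slowly a function relaxes under $P$, the less the approximation disturbs it. The second part shows that this property can replace a mixing assumption.

**Proposition 2.** *On any state space, let $P$ be a $\pi$-reversible Markov kernel with spectrum in $[0,1]$, and let $Q$ be a Markov kernel satisfying (4) and (5). Let $\mu$ be a distribution with $d\mu/d\pi\le W$, where $W\ge2$, and put $L=\lceil\log_2(2Wt)\rceil$. Then, for an absolute constant $C$,*
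$$\|\mu Q^t-\mu P^t\|_{TV}\le C(\delta L^4+LtW\eta).$$

## 3 Mixed effects binomial regression

Let $X$ be the $k\times p$ design matrix. Model (1) has the form (2) with
$$\theta=(\tau\beta,\tau),\qquad T=(X'u,-u'u/2),\qquad \psi=\frac{\tau\beta'X'X\beta}{2k}-\frac12\log\tau .$$
Berman et al. (2023) use the equivalent statistic $(T_1,T_2)$, where $T_1=(X'X)^{-1}X'u$ and $T_2=|u-XT_1|^2$. We allow the normal approximation to be made in either set of coordinates.

Our sampler differs from theirs in two respects. It updates $(\beta,\tau)$ jointly. It also uses the exact conditional moments, which are functions of one-dimensional integrals, in place of moments derived for large $n_i$.

**Theorem 2.** *Fix $p$ and $c\ge1$. Suppose that $|x_i|\le c$, $X'X\succeq(k/c)I$ and $1\le n_i\le k^c$, and that the data follow (1) at a fixed $(\beta_0,\tau_0)$. Give $\beta$ a fixed nondegenerate normal prior and $\tau$ a fixed independent prior, and assume one of the following.*

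*(i) The prior for $\tau$ is gamma, and at least $k/c$ of the $n_i$ are two or more.*

*(ii) The prior density of $\tau$ is proportional to $\tau^{a-1}e^{-b_1\tau-b_2/\tau}$, with $b_1,b_2>0$.*

*Let $Q$ draw $T$, or $(T_1,T_2)$, from the normal distribution with its exact conditional mean and covariance. There is a constant $C'$ such that, with probability tending to one, (3) holds simultaneously for all $t\ge1$ and all $\theta$ in a set of posterior probability at least $1-k^{-1/2}$.*

Case (ii) includes the model with an intercept only and every $n_i=1$. Its likelihood depends on $(\beta,\tau)$ through a single success probability, so the posterior lies along a curve.

## 4 Limits of the approximation

**The rate.** Take the normal surrogate, $k\ge\Lambda^C$, and $\theta\in\Theta$ with $\pi(\theta)\ge e^{-\Lambda}$. Lemma 2 below gives
$$\|Q(\theta,\cdot)-P(\theta,\cdot)\|_{TV}\ge\Lambda^{-C}\|\nabla^3\varphi(\theta)\|k^{-1/2}-\Lambda^Ck^{-1}.$$
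The exponent $1/2$ therefore cannot be improved, even at $t=1$.

**The moments.** Let $u_i\sim N(\theta,1)$ and $\theta\sim N(0,1)$, with uninformative data. Replace $T\sim N(k\theta,k)$ by $N(k\theta+b,k)$. The one-step error is at most $|b|k^{-1/2}$. Started at zero, the two chains are normal with a common variance of at most one, and their means differ by $b\{1-(k/(k+1))^t\}$. For $b=1$ the error is of order one after $k$ steps. Hence Theorem 1 cannot follow from the size of the one-step error and properties of $P$ alone. The example also shows that the tolerance for the mean in (A3) has the right power of $k$.

**The horizon.** The approximate sampler can eventually settle in the wrong place.

**Proposition 3.** *There are a normal random effects model and data satisfying the hypotheses of Corollary 1, and a set $B$ with $\pi(B)\to0$, for which the normal surrogate gives*
$$\inf_{\theta\in\Theta}\ \inf_{t\ge e^{16k}}Q^t(\theta,B)\to1$$
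*as $k\to\infty$ through multiples of three.*

## 5 Discussion

The results separate two uses of normal approximation. Approximating the posterior requires the data to determine the parameter in a regular way. Approximating the sufficient reduction asks this only of the latent effects, together with smoothness and tail conditions.

We have not tracked the exponent $C$, so the bounds give rates and are not intended for numerical use. The theorem does not cover a growing number of parameters, starting points far in the tails, or posteriors with appreciable mass where the latent family degenerates. It would also be useful to know the exact horizon, which lies between $\exp(k^{c'})$ and $\exp(16k)$.

## Supplementary Material

### S1 Notation and the local shape of the posterior

In Sections S1–S4, constants $C$ depend only on $d$. We write $A\lesssim B$ or $A=O(B)$ for $|A|\le\Lambda^CB$, and $A\asymp B$ if this holds in both directions. Put $\varepsilon=k^{-1/2}$ and $\zeta=e^{-\Lambda}+\pi(\Theta^c)$. We assume $\varepsilon\le\Lambda^{-C}$ for a sufficiently large $C$. A signed measure is *negligible* if its total variation is $O(e^{-\Lambda})$. Note that $e^{-\Lambda}\le\varepsilon^2$.

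From here through Section S5, $x$ and $y$ denote rescaled parameter values $\theta/\varepsilon$, and $P,Q,\pi$ are rescaled accordingly. Define
$$a(x)=k\psi(\varepsilon x)-\log w(\varepsilon x),\qquad b(x)=k\varphi(\varepsilon x).$$
Then $\pi(dx)=e^{-V(x)}dx$ with $V=a-b+\text{constant}$. On $\Theta^+/\varepsilon$,
$$\|\nabla^ja\|+\|\nabla^jb\|\le3\,j!\,\Lambda^j\varepsilon^{j-2},\qquad\nabla^2a\succeq I/(2\Lambda),\qquad\nabla^2b\succeq0. \tag{6}$$
Write $g=\nabla V$, $H=\nabla^2V$ and $M=(\nabla^2a)^{-1}$. For fixed $x$ we often change coordinates linearly so that $M(x)=I$. This changes lengths by factors $\asymp1$.

Let
$$\mathcal G_0=\{x:\varepsilon x\in\Theta,\ V(x)\le3d\Lambda\},\qquad \mathcal G=\{x:\mathrm{dist}(\varepsilon x,\Theta)<1/(2\Lambda),\ V(x)\le3d\Lambda+3\}.$$
The volume of $\Theta/\varepsilon$ is at most $e^{2d\Lambda}$, so $\pi(\mathcal G^c)\le\pi(\mathcal G_0^c)\le\zeta$.

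If $\mathrm{dist}(\varepsilon x,\Theta)<3/(4\Lambda)$ and $|z|\le1/\Lambda$, then $V(x+z)\le V(x)+g\cdot z+3$. Integrating $e^{-V}$ over this ball gives
$$e^{-V(x)}\lesssim1. \tag{7}$$
Thus every point of $\mathcal G$ is nearly a minimum of $V$. The next lemma exploits this in the way familiar from the study of nonnegative functions (Fefferman and Phong, 1978).

**Lemma 1.** *There is $\Lambda_1=O(1)$ such that, for all $x\in\mathcal G$, the form $\|z\|_x^2=z'H(x)z+\Lambda_1\varepsilon|z|^2$ satisfies $\varepsilon|z|^2\le\|z\|_x^2\lesssim|z|^2$. Moreover, $|g(x)\cdot z|\lesssim\|z\|_x$ and*
$$|\nabla^3V(x)[z_1,z_2,z_3]|\lesssim\varepsilon\big(\|z_1\|_x|z_2||z_3|+|z_1|\|z_2\|_x|z_3|+|z_1||z_2|\|z_3\|_x\big). \tag{8}$$

*Proof.* For $|z|\le1/(4\Lambda\varepsilon)$, (7) gives $V(x\pm z)-V(x)\ge-C\Lambda$. By Taylor's theorem,
$$\left|g\cdot z+\tfrac16\nabla^3V[z,z,z]\right|\le\tfrac12z'Hz+O(1+\varepsilon^2|z|^4).$$
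Taking $|z|=\varepsilon^{-1/2}$ shows that $H\succeq-\Lambda^C\varepsilon I$, which proves the first claim. Using the inequality at both $z$ and $z/2$ separates its two terms:
$$|g\cdot z|+|\nabla^3V[z,z,z]|\lesssim1+\|z\|_x^2+\varepsilon^2|z|^4.$$
The choice $\|z\|_x=1$ gives the bound on $g$.

For a unit vector $e$, take $z=se$ with $s=\|e\|_x/(\varepsilon\Lambda^C)$, where $C$ is large enough for $z$ to be in the permitted range. The right side is $O(\|e\|_x^4/\varepsilon^2)$, so $|\nabla^3V[e,e,e]|\lesssim\varepsilon\|e\|_x$. Now let $(e_i)$ be an orthonormal eigenbasis of $H$. Polarization on the span of $e_i,e_j,e_l$ gives
$$|\nabla^3V[e_i,e_j,e_l]|\lesssim\varepsilon\max(\|e_i\|_x,\|e_j\|_x,\|e_l\|_x).$$
Expanding in this basis proves (8). ∎

### S2 One step of the two samplers

Define the Gaussian kernel
$$G(x,\cdot)=N_d\{x-M(x)g(x),\Sigma(x)\},\qquad\Sigma=M+M(\nabla^2b)M,$$
and write $G(x,y)$ for its density. Both $\Sigma$ and $\Sigma^{-1}$ are $O(1)$.

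**Lemma 2.** *Let $x\in\mathcal G$ and $c=(\tilde\kappa_3-\kappa_3)/(6k)$, so that $c=O(1)$. Up to negligible measures,*
$$P(x,dy)=\{1+O(\varepsilon)\}G(x,y)\,dy,$$
$$(Q-P)(x,dy)=\{-\varepsilon\,c\cdot\nabla_y^3G(x,y)+O(\varepsilon^2)G(x,y)\}\,dy.$$

*Proof.* Take $M(x)=I$. Let $s=\varepsilon T-\nabla a(x)$, with $\tilde T$ in place of $T$ for the approximate sampler. Under either law, $s$ has mean $-g+O(\varepsilon^2)$ and covariance $\Sigma-I+O(\varepsilon^2)$. By (A2) and (A3), its cumulant series converges geometrically at complex arguments of size $O(1)$, and represents the log moment generating function there. Since $g=O(1)$, Chernoff's bound gives a radius $r=O(1)$, with $r\ge\Lambda$, such that $\Pr(|s|>r)\le e^{-\Lambda}$.

Given $s$, the increment $z=y-x$ has density proportional to $\exp\{s\cdot z-\bar a(z)\}$, where $\bar a(z)=a(x+z)-a(x)-\nabla a(x)\cdot z$. Suppose that $|s|\le r$. Choose $r_1\asymp1/\varepsilon$ so that the Hessians of $a$ and of $k\psi(\varepsilon\,\cdot)$ are at least $I/2$ within distance $r_1$ of $x$. For $8r\le|z|\le r_1$, the exponent is at most $-|z|^2/8$. For $|z|>r_1$, convexity of $\psi$ bounds the unnormalized density by
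$$e^{-r_1^2/8}\,w(\varepsilon y)/w(\varepsilon x).$$
Since $w$ integrates to one and $w(\varepsilon x)\ge e^{-\Lambda}$, the region $|z|>8r$ contributes $O(e^{-\Lambda})$ to the normalizing integral.

On $|z|\le8r$, expand $\bar a$ to third order, both in the density and in its integral. The normalized density is
$$\gamma(z-s)\{1+\varepsilon q(z,s)+O(\varepsilon^2)\},$$
where $\gamma$ is the standard normal density and $q$ is a cubic polynomial with coefficients $O(1)$. Expanding $q$ in Hermite polynomials of $z-s$ gives $q(z,s)\gamma(z-s)=\mathcal D\gamma(z-s)$. Here $\mathcal D$ is a differential operator in $z$ of order at most three, whose coefficients are $O(1)$ on the ball and do not depend on $s$.

Now average over $s$, noting that the values $|s|>r$ contribute a negligible measure. For either sampler, the law of $z$ agrees up to a negligible measure with the density
$$(1+\varepsilon\mathcal D)J(z)+O(\varepsilon^2)J(z)\quad\text{on }|z|\le8r,\qquad J(z)=\mathbb E\,\gamma(z-s). \tag{9}$$

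Put $J_0(z)=G(x,x+z)$, $\omega_0=\Sigma^{-1}(z+g)$ and $\omega=\omega_0+\mathrm i\xi$. Fourier inversion gives
$$\nabla^jJ(z)=(2\pi)^{-d}\int(-\omega)^{\otimes j}e^{-\omega\cdot z+\omega\cdot\omega/2}\,\mathbb Ee^{\omega\cdot s}\,d\xi.$$
The same formula holds for $J_0$, with $\mathbb Ee^{\omega\cdot s}$ replaced by $m_0(\omega)=\exp\{-g\cdot\omega+\omega'(\Sigma-I)\omega/2\}$. We have $|\mathbb Ee^{\omega\cdot s}|\le\mathbb Ee^{\omega_0\cdot s}\le2m_0(\omega_0)$. Hence, for $j\le3$, each integrand is $O\{J_0(z)(1+|\xi|)^3e^{-|\xi|^2/2}\}$, and the region $|\xi|>2\Lambda$ contributes $O(\varepsilon^2)J_0(z)$.

On $|\xi|\le2\Lambda$, both moment generating functions equal $m_0(\omega)\{1+O(\varepsilon)\}$. By (A3), their difference is $m_0(\omega)\{\varepsilon c[\omega,\omega,\omega]+O(\varepsilon^2)\}$. Therefore $\nabla^jJ=\nabla^jJ_0+O(\varepsilon)J_0$ for both samplers, and
$$J_Q-J_P=-\varepsilon c\cdot\nabla^3J_0+O(\varepsilon^2)J_0.$$
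Substituting in (9) proves the lemma. ∎

For $|h|\le1$, define
$$\Gamma h(x)=\int|h(y)-h(x)|P(x,dy),\qquad D_jh(x)=(-1)^j\int h(y)\nabla_y^jG(x,y)\,dy.$$
For $j\le3$, we have $\nabla^j_yG=O(1)G$ up to a negligible measure. Lemma 2 and the bound $\pi(\mathcal G^c)\le\zeta$ therefore give (5). Applying the lemma to $h-h(x)$ also gives, on $\mathcal G$,
$$|Ph-Gh|\lesssim\varepsilon\Gamma h+e^{-\Lambda},\qquad|D_1h|\lesssim\Gamma h+e^{-\Lambda}, \tag{10}$$
$$|(Q-P)h|\lesssim\varepsilon|D_3h|+\varepsilon^2\Gamma h+e^{-\Lambda}. \tag{11}$$

### S3 A local estimate

We bound $D_3h$ by freezing coefficients, as in Schauder theory. For $x\in\mathcal G$, let $G_x$ be the autoregressive kernel
$$G_x(y,\cdot)=N_d\big[y-M(x)\{g(x)+H(x)(y-x)\},\ \Sigma(x)\big],$$
so that $G_x(x,\cdot)=G(x,\cdot)$. Let $N=\lfloor1/(\varepsilon\Lambda^{C_0})\rfloor$ and $1\le j\le N+1$. The constant $C_0$ is fixed at the end of the proof of Lemma 4, and until then no implicit constant depends on it. We take it large enough that all terms $O(\varepsilon j)$ below are small.

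Measure a gradient $p$ by $[p]_x=\|M(x)p\|_x$. For a sufficiently large $C_1$, put
$$E_j(x)=\{x+z:\|z\|_x^2+|z|^2/j\le\Lambda^{C_1}\}.$$

**Lemma 3.** *Let $x,x'\in\mathcal G$.*

*(a) $G_x^j\{x,E_j(x)^c\}\le e^{-\Lambda}$.*

*(b) For $i=1,2,3$, if $f=O(1)$ then, at every point,*
$$j^{i/2}|\nabla^iG_x^jf|+j[\nabla G_x^jf]_x\lesssim G_x^j|f|+e^{-\Lambda}.$$
*If $f$ is also smooth with $\nabla f=O(1)$, then*
$$j^{(i-1)/2}|\nabla^iG_x^jf|+j^{1/2}[\nabla G_x^jf]_x\lesssim G_x^j|\nabla f|+e^{-\Lambda}.$$

*(c) If $E_j(x)$ meets $E_j(x')$, then $\|\cdot\|_x\asymp\|\cdot\|_{x'}$.*

*(d) For every measurable $f\ge0$,*
$$\int_{\mathcal G}\pi(dx)\int_{E_j(x)}f(y)\,G_x^j(x,dy)\lesssim\|f\|_1.$$

*Proof.* Choose coordinates with $M(x)=I$ and $H(x)=\mathrm{diag}(\lambda_l)$, and put $\rho_l=1-\lambda_l$. By (6) and Lemma 1,
$$0\le\rho_l\le1+O(\varepsilon),\qquad\|z\|_x^2\asymp\sum_l(|\lambda_l|+\varepsilon)z_l^2.$$
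In terms of $z=y-x$, the kernel $G_x$ is the recursion $z_l\mapsto-g_l+\rho_lz_l+N(0,1+\rho_l)$. Its $j$-step variances are
$$\sigma_l^2=\sum_{n<2j}\rho_l^n\asymp(|\lambda_l|+1/j)^{-1}.$$
Started at zero, its mean has coordinates bounded by $|g_l|\sigma_l^2\lesssim\sigma_l$. This proves (a).

Differentiating the $j$-step density in the $l$th starting coordinate produces a factor $\rho_l^j/\sigma_l$ and a Hermite weight. The weight is $O(1)$ apart from a negligible part. Also, $\partial_lG_x^jf=\rho_l^jG_x^j\partial_lf$. Part (b) follows from
$$\rho_l^j/\sigma_l\lesssim j^{-1/2},\qquad\rho_l^j/\sigma_l^2\lesssim j^{-1},\qquad(|\lambda_l|+\varepsilon)^{1/2}\lesssim1/\sigma_l.$$

Let $y=x+z\in E_j(x)$, so that $\|z\|_x\lesssim1$ and $|z|\lesssim\sqrt j\le\varepsilon^{-1/2}$. By (8),
$$|v'\{H(y)-H(x)\}v|=O(\sqrt\varepsilon\,|v|\|v\|_x+\varepsilon|v|^2)\le\tfrac12\|v\|_x^2+O(\varepsilon|v|^2).$$
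Applying this to $x$ and $x'$ at a common point $y$ proves (c).

The recursion above is reversible with respect to $\exp(-g\cdot z-z'Hz/2)\,dz$. By (8), on $E_j(x)$,
$$V(y)-V(x)-g\cdot z-z'Hz/2=O(\varepsilon j),$$
and the right side is at most one in absolute value. Hence
$$e^{-V(x)}G_x^j(x,y)\lesssim e^{-V(y)}G_x^j(y,x)\lesssim\frac{e^{-V(y)}}{\mathrm{vol}\,E_j(x)}. \tag{12}$$
Fix $y$, and fix one $x'\in\mathcal G$ with $y\in E_j(x')$ if there is any. By (c), every $x\in\mathcal G$ with $y\in E_j(x)$ satisfies $\mathrm{vol}\,E_j(x)\asymp\mathrm{vol}\,E_j(x')$, and all such $x$ lie in one ellipsoid of volume $O\{\mathrm{vol}\,E_j(x')\}$. Integrating (12) over them gives $O(e^{-V(y)})$, which proves (d). ∎

**Lemma 4.** *If $|h|\le1$, then $\|1_{\mathcal G}D_3h\|_1\lesssim\|(I-P)h\|_1+\varepsilon\|\Gamma h\|_1+\zeta$.*

*Proof.* For $y\in\mathcal G$, put
$$\Omega(y)=\min_{\ell\text{ affine}}\int|h-\ell|\,dG(y,\cdot),\qquad F(y)=\Omega(y)+[D_1h(y)]_y,$$
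and put $F=0$ elsewhere. The function $F$ is bounded. Fix $x\in\mathcal G$ and write $h=f+h_1$, where $h_1=G_xh$.

We first bound $f$ at a point $y=x+z\in E_j(x)\cap\mathcal G$. The covariances of $G_x(y,\cdot)$ and $G(y,\cdot)$ differ by $O(\varepsilon\sqrt j)$. Their means differ by
$$m=\{M(y)-M(x)\}g(y)+\tfrac12M(x)\nabla^3V(x)[z,z,\cdot]+O(\varepsilon^2|z|^3).$$
Since $g(y)=O(1)$, (8) gives $|m\cdot p|\lesssim\varepsilon\sqrt j\,|p|+\varepsilon j[p]_x$. By Lemma 3(c), $[p]_x\lesssim[p]_y+\varepsilon\sqrt j\,|p|$, so the same bound holds with $[p]_y$. In particular, $m=O(\varepsilon j)$. The ratio of the two normal densities is therefore $1+O(\varepsilon j)$ on a ball of radius $O(1)$ about $y$. Outside this ball, their masses and first absolute moments about $y$ are $O(e^{-\Lambda})$.

Let $\ell$ attain $\Omega(y)$. Then $\ell(y)$ and $\nabla\ell$ are $O(1)$, and $\nabla\ell=D_1h(y)+O\{\Omega(y)+e^{-\Lambda}\}$. Splitting $h$ as $\ell+(h-\ell)$ gives
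$$(G_x-G)h(y)=m\cdot D_1h(y)+O\{\varepsilon j\,\Omega(y)+e^{-\Lambda}\}.$$
Now use $f=(I-P)h+(P-G)h+(G-G_x)h$ and (10), and use $|f|\le2$ off $\mathcal G$. On $E_j(x)$ we obtain
$$|f|\lesssim|(I-P)h|+\varepsilon\sqrt j\,\Gamma h+\varepsilon jF+1_{\mathcal G^c}+e^{-\Lambda}. \tag{13}$$
Lemma 3(b) applied to $h-h(y)$, the same density comparison and Lemma 2 also give, on $E_j(x)$,
$$|\nabla h_1|\lesssim\Gamma h+1_{\mathcal G^c}+e^{-\Lambda}. \tag{14}$$
The right sides of (13) and (14) do not depend on $x$.

Next, integration by parts and two applications of the Gaussian $L^1$ Poincaré inequality give
$$F(x)\lesssim G_x\big(|f|+|\nabla^2h_1|+[\nabla h_1]_x\big)(x)+e^{-\Lambda},$$
$$|D_3h(x)|\lesssim G_x\big(|f|+|\nabla^3h_1|\big)(x)+e^{-\Lambda}.$$
Insert the identity $h_1=\sum_{j=1}^NG_x^jf+G_x^Nh_1$ and apply Lemma 3(b):
$$F(x)\lesssim\sum_{j=1}^{N+1}j^{-1}G_x^j|f|(x)+N^{-1/2}G_x^{N+1}|\nabla h_1|(x)+e^{-\Lambda},$$
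$$|D_3h(x)|\lesssim\sum_{j=1}^{N+1}j^{-3/2}G_x^j|f|(x)+N^{-1}G_x^{N+1}|\nabla h_1|(x)+e^{-\Lambda}.$$
Integrate over $\mathcal G$, using (13), (14) and Lemma 3(a,d). Since $\varepsilon N\le1$ and $\log N\le\Lambda$,
$$\|F\|_1\lesssim\|(I-P)h\|_1+N^{-1/2}\|\Gamma h\|_1+\varepsilon N\|F\|_1+\zeta,$$
$$\|1_{\mathcal G}D_3h\|_1\lesssim\|(I-P)h\|_1+N^{-1}\|\Gamma h\|_1+\varepsilon\sqrt N\|F\|_1+\zeta.$$
Choose $C_0$ so that the full coefficient of $\|F\|_1$ on the right of the first inequality is at most $1/2$. That term can then be absorbed on the left. Now $N\asymp1/\varepsilon$, and substitution in the second inequality completes the proof. ∎

### S4 A global estimate and the proof of Proposition 1

A semialgebraic set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. We use two standard facts for a fixed number of variables (Collins, 1975; Basu et al., 2006).

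- Such a family of polynomials has a cylindrical decomposition into at most $D^C$ cells, each of complexity at most $D^C$, on which every polynomial has constant sign. The cells are graphs of continuous functions, and bands between them, over cells of $\mathbb R^{d-1}$.
- Eliminating a fixed number of quantifiers raises the complexity to at most $D^C$.

The next lemma is a quantitative, almost-everywhere form of the regular projections and Lipschitz cells of Mostowski (1985) and Kurdyka (1992).

**Lemma 5.** *Let $S$ be a subset of the unit ball of $\mathbb R^d$ with complexity at most $D$, where $D\ge2$. There are at most $D^C$ open sets $U\subset S$ that cover $S$ apart from volume $D^Ce^{-D}$ and satisfy*
$$\inf_c\int_U(f-c)^2\le D^C\int_U|\nabla f|^2$$
*for every bounded $f\in C^1(U)$ with bounded gradient.*

*Proof.* We use induction on $d$. For $d=1$, $S$ consists of at most $D^2+1$ open intervals and finitely many points.

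For $d\ge2$, let $p$ be the square-free part of the product of the nonconstant defining polynomials, and let $Z=\{p=0\}$. Then $S\setminus Z$ is a union of components of $Z^c$. The subset of $Z$ where $\nabla p=0$ has dimension at most $d-2$. A line not contained in $Z$ meets it in at most $D^2$ points, so the area of $Z$ in a ball of radius $r$ is at most $CD^2r^{d-1}$.

Consider the surface integral
$$A(x)=\int_{Z\cap\{|y|\le1\}}|y-x|^{1-d}\,d\mathrm{Area}(y).$$
Summing over dyadic shells bounds the part with $|y-x|\ge e^{-D}$ by $CD^3$. The remaining part has integral over $x$ at most $CD^2e^{-D}$. Thus $A(x)\le CD^3$ outside a set of volume $CD^2e^{-D}$.

Call a unit vector $v$ *good* for $x\in S\setminus Z$ if both rays from $x$ in the directions $\pm v$ first meet $Z$ at points where $|v\cdot\nabla p|>\sigma|\nabla p|$. Radial projection from $x$ has Jacobian $|v\cdot\nabla p|\,|\nabla p|^{-1}|y-x|^{1-d}$ on the regular part of $Z$, and it maps the singular part to a null set. The directions that are not good therefore have measure at most $2\sigma A(x)$. With $\sigma=1/(CD^3)$, they form at most a fraction $1/e$ of the sphere for each nonexceptional $x$. Drawing $\lceil D\rceil$ independent uniform directions and using Fubini's theorem, we find a list that contains a good direction for every $x\in S$ outside a set of volume $D^Ce^{-D}$.

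Rotate one listed direction to the last coordinate axis. Take a cylindrical decomposition for $p$, the defining polynomials and $(\partial_dp)^2-\sigma^2|\nabla p|^2$. Up to a null set, the points for which this direction is good are covered by at most $D^C$ bands
$$\{(x',x_d):x'\in B,\ f_1(x')<x_d<f_2(x')\}\subset S.$$
Here $B$ is open, and $f_1,f_2$ are consecutive roots of $p(x',\cdot)$ on whose graphs $|\partial_dp|>\sigma|\nabla p|$. By the implicit function theorem, they are $C^1$ with gradients at most $1/\sigma$.

Split $B$ into the sets where $2^{-l}<f_2-f_1\le2^{1-l}$, for $0\le l\le2D$. The rest of the band has volume at most $Ce^{-D}$. Each of these sets has complexity at most $D^C$, so the induction hypothesis supplies open subsets $U'$ of it. Let $U$ be the part of the band above $U'$. The map
$$(x',s)\mapsto\big(x',f_1(x')+s\{f_2(x')-f_1(x')\}\big)$$
takes $U'\times(0,1)$ onto $U$. Its derivative is at most $D^C$, and its Jacobian varies by at most a factor of two. The Poincaré inequality on the product therefore transfers to $U$. Summing the numbers of sets and the omitted volumes completes the induction. ∎

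**Lemma 6.** *If $|h|\le1$, then $\|\Gamma h\|_1\lesssim\varepsilon^{-1}\{\|(I-P)h\|_1+\zeta\}$.*

*Proof.* Cover $\Theta/\varepsilon$ by $O(1)$ balls of radius $1/(4\Lambda\varepsilon)$ centered in it. By (6), on each ball $V$ is within one of its Taylor polynomial $p$ of degree $\lceil2\Lambda\rceil$. The sets $\{l\le p<l+1\}$ within these balls, for integers $-C\Lambda\le l\le3d\Lambda+1$, cover $\mathcal G_0$ and lie in $\mathcal G$. On each of them $V$ varies by at most three.

Rescale these sets and apply Lemma 5 with $D=4d\Lambda$. Using (7), we obtain $O(1)$ sets $U\subset\mathcal G$ that cover all but $O(\zeta)$ of the posterior mass and satisfy
$$\inf_c\int_U(f-c)^2d\pi\lesssim\varepsilon^{-2}\int_U|\nabla f|^2d\pi. \tag{15}$$

Let $(X_0,X_1)$ have law $\pi(dx)P(x,dy)$, and write $\Delta v=v(X_1)-v(X_0)$. On $\mathcal G$, the family $x\mapsto G(x,\cdot)$ has Fisher information $O(1)$. For $|v|\le2$, the Cauchy–Schwarz inequality and Lemma 2 therefore give
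$$|Gv(x)-v(x)|^2+|\nabla Gv(x)|^2\lesssim\int\{v(y)-v(x)\}^2P(x,dy)+e^{-\Lambda}.$$
If $v$ vanishes on half the mass of $U$, then $\int_Uv^2d\pi\le6\inf_c\int_U(v-c)^2d\pi$. Applying (15) to $Gv$ then yields
$$\int_Uv^2d\pi\lesssim\varepsilon^{-2}\{\mathbb E(\Delta v)^2+e^{-\Lambda}\}. \tag{16}$$

We pass to $L^1$ with a nonlinear test function, as is done for elliptic equations with integrable data (Boccardo and Gallouët, 1989). Let $m$ be a $\pi$-median of $h$ on $U$, and put
$$h_+=(h-m)_+,\qquad\alpha=e^{-\Lambda},\qquad v=\sqrt{\alpha+h_+}-\sqrt\alpha,\qquad\Phi=\log(1+h_+/\alpha).$$
The inequality $4(\sqrt s-\sqrt r)^2\le(s-r)(\log s-\log r)$ and reversibility give
$$\mathbb E(\Delta v)^2\le\tfrac14\mathbb E(\Delta h\,\Delta\Phi)=\tfrac12\int\Phi\,(I-P)h\,d\pi\lesssim\|(I-P)h\|_1.$$
Also,
$$|\Delta h_+|\le|\Delta v|\{2v(X_0)+|\Delta v|+2\sqrt\alpha\}\le\varepsilon v(X_0)^2+(\varepsilon^{-1}+2)(\Delta v)^2+\alpha.$$
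By (16), $\mathbb E\{1_U(X_0)|\Delta h_+|\}\lesssim\varepsilon^{-1}\{\|(I-P)h\|_1+e^{-\Lambda}\}$. The same holds for $(m-h)_+$. Summing over the sets $U$ and adding the uncovered mass proves the lemma. ∎

*Proof of Proposition 1.* Condition (5) was obtained after Lemma 2. For $|h|\le1$, (11) and Lemmas 4 and 6 give
$$\|(Q-P)h\|_1\lesssim\varepsilon\|(I-P)h\|_1+\varepsilon^2\|\Gamma h\|_1+\zeta\lesssim\varepsilon\|(I-P)h\|_1+\zeta.$$
Condition (4) follows by homogeneity. ∎

### S5 Proofs of Proposition 2, Theorem 1 and Corollary 1

*Proof of Proposition 2.* Constants in this proof are absolute. Write $E=Q-P$, and keep the notation $\Delta$ from Lemma 6.

*Step 1: a weighted form of (4).* Let $1/2\le\rho\le W$ and $|h|\le1$. Since $E1=0$,
$$E(\rho h)(x)=\rho Eh(x)+hE\rho(x)+\int\{\rho(y)-\rho(x)\}\{h(y)-h(x)\}E(x,dy).$$
The same identity holds with $P-I$ in place of $E$. Apply (4) to $\rho h$ and to $\rho$, and apply (5) to the integral. This gives
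$$\|\rho Eh\|_1\le\delta\big\{\|\rho(I-P)h\|_1+2\|(I-P)\rho\|_1+2\,\mathbb E|\Delta\rho\,\Delta h|\big\}+4W\eta.$$
By symmetry of $(X_0,X_1)$, $\mathbb E|\Delta\rho\,\Delta h|\le\mathbb E(\Delta\sqrt\rho)^2+\mathbb E\{\rho(X_0)(\Delta h)^2\}$. As in Lemma 6, the first term is at most $\frac12(\log W)\|(I-P)\rho\|_1$. The second equals
$$2\int\rho h\,(I-P)h\,d\pi-\int h^2(I-P)\rho\,d\pi.$$
Consequently,
$$\|\rho Eh\|_1\le C\delta\big\{\|\rho(I-P)h\|_1+L\|(I-P)\rho\|_1\big\}+4W\eta. \tag{17}$$

*Step 2: a polynomial approximation.* For each $n\ge0$ there are finitely many coefficients $c_{ni}$, $i\ge0$, with
$$\sum_i|c_{ni}|\le\frac{CL^2}{n+1},\qquad\sup_{0\le\lambda\le1}\Big|(1-\lambda)\lambda^n-\sum_ic_{ni}\lambda^i\Big|\le4^{-L}. \tag{18}$$
For $n<8L$, use the polynomial itself. Otherwise let $m=\lfloor n/(4L)\rfloor\ge2$. For $\lambda>0$, put $f(s)=\lambda^{n+ms}$, so that $(1-\lambda)\lambda^n=f(0)-f(1/m)$. Interpolate $f$ at the integers $-L,\dots,L$. At $s=1/m$, the Lagrange weight of a node $i\ne0$ has absolute value
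$$\frac{s\prod_{l=1}^L(l^2-s^2)}{|i-s|\,(L+i)!\,(L-i)!}\le\frac2m.$$
The weights sum to one, so the coefficients for $f(0)-f(1/m)$ have absolute sum at most $8L/m$. On $[-L,L]$,
$$|f^{(2L+1)}|\le(m|\log\lambda|)^{2L+1}\lambda^{n/2}\le(2L+1)!\,(2m/n)^{2L+1}.$$
The interpolation error is thus at most $(L!)^2(2m/n)^{2L+1}\le4^{-L}$. The case $\lambda=0$ follows by continuity.

*Step 3: iteration.* Since $\mu=2\{(\mu+\pi)/2\}-\pi$, it suffices to treat initial densities with $1/2\le\rho\le W$. Fix $|h|\le1$, and put
$$\rho_j=P^j\rho,\qquad h_s=Q^sh,\qquad b_{js}=\frac1{j+1}+\frac1{s+1},\qquad A=\sup_{j\ge0,\ 0\le s<t}\frac{\|\rho_jEh_s\|_1}{b_{js}}.$$
Note that $b_{js}\ge1/t$, so $A\le2t$. By (18) and the spectral theorem, $\|(I-P)\rho_j\|_1\le CL^2b_{js}$. Using reversibility as well, we have for bounded $f$
$$\|\rho_j(I-P)P^nf\|_1\le\sum_i|c_{ni}|\,\|\rho_{j+i}f\|_1+W4^{-L}\sup|f|.$$
Apply this to each term of $h_s=P^sh+\sum_{r<s}P^{s-1-r}Eh_r$:
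$$\|\rho_j(I-P)h_s\|_1\le\frac{CL^2}{s+1}+CL^2A\sum_{r<s}\frac{b_{jr}}{s-r}+\frac1t\le CL^3(1+A)b_{js}.$$
Now (17) gives $A\le C\delta L^3(1+A)+4tW\eta$. If $C\delta L^3>1/2$, the proposition is trivial. Otherwise $A\le2C\delta L^3+8tW\eta$, and the result follows from
$$\Big|\int\rho\,(Q^th-P^th)\,d\pi\Big|\le\sum_{s<t}\|\rho_{t-1-s}Eh_s\|_1\le CLA.\qquad∎$$

*Proof of Theorem 1.* Let $x=\theta/\varepsilon$, so that $e^{V(x)}=k^{d/2}/\pi(\theta)$. We may assume that $k\ge\Lambda^C$ for a large $C$ and that $t\zeta e^{V(x)}\le1$, since otherwise the claimed bound exceeds one. Then $V(x)\le\Lambda$, so $x\in\mathcal G$.

Let $\mu$ be $G(x,\cdot)$ conditioned on $E_1(x)$. By Lemmas 2 and 3(a), both $P(x,\cdot)$ and $Q(x,\cdot)$ are within $O(\varepsilon)$ of $\mu$. By (12) and (7), $d\mu/d\pi\le W$ for some $W$ with $2\le W\lesssim e^{V(x)}$. Hence $tW\lesssim e^\Lambda$ and $L=O(1)$.

The kernel $P$ is a conditional expectation operator composed with its adjoint, so it is reversible with spectrum in $[0,1]$. Propositions 1 and 2, applied to $\mu$ for the remaining $t-1$ steps, give the bound $O(\varepsilon+t\zeta e^{V(x)})$. ∎

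*Proof of Corollary 1.* Enlarge $\Lambda_0$ so that $\Theta$ lies in the ball of that radius. For $t\le e^{ck/2}$, apply Theorem 1 with $\Lambda=\Lambda_0+(d+3)\log(kt)$. For larger $t$, the right side of (3) exceeds one once $C'$ is large. ∎

### S6 Proof of Theorem 2

Constants here may depend on $p$, $c$, the priors and the true value $\theta_0$, and $k$ is large. For integers $R\ge R_0=\lceil\log^3k\rceil$, let
$$\Theta_R=\{\theta:|\beta|\le R,\ 1/R\le\tau\le R\}.$$

*Step 1: (A1)–(A3) hold for $\Theta_R$ with $\Lambda=R^C$.* The required neighborhood lies in $\Theta_{2R}$. Around each of its points, $\psi$ and $\log w$ are holomorphic and bounded by $R^C$ on a complex ball of radius $R^{-C}$. Cauchy's estimates give (A2) for them. The second derivative of $\psi$ in the direction $(v,s)$ is
$$\frac{(v-s\beta)'X'X(v-s\beta)}{k\tau}+\frac{s^2}{2\tau^2},$$
and (A1) follows.

Given $\theta$ and the data, the $u_i$ are independent and $\tau$-strongly log-concave. The mode of $u_i$ solves $\tau(u-x_i\beta)=y_i-n_i\,\mathrm{expit}(u)$. The right side is at most $1$ for $u\ge\log n_i$ and at least $-1$ for $u\le-\log n_i$, so the mode has absolute value at most $CR$. The distance from $u_i$ to its mode is stochastically smaller than $|N(0,1/\tau)|$. Hence the moment generating function of $(x_i'u_i,-u_i^2/2)$ is within $1/2$ of one on a complex ball of radius $R^{-C}$. Taking logarithms, averaging over $i$ and using Cauchy's estimates gives (A2) for $\varphi$.

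It remains to check (A3) when $(T_1,T_2)$ is drawn as a normal vector. Write $T=\text{constant}+\ell+q$, where $\ell$ is linear in the centered $(T_1,T_2)$ and
$$q=\big(0,\ -\tfrac12(T_1-\mathbb ET_1)'X'X(T_1-\mathbb ET_1)\big).$$
The two laws give the same $\mathbb Eq$ and $\mathrm{cov}(\ell)$, and both give $\|\mathrm{cov}(q)\|\le R^C$. Under the normal law, $\mathrm{cov}(\ell,q)=0$. Under the exact law it is at most $R^C$, because the third central moments of $T$ are at most $kR^C$ and $(X'X)^{-1}\preceq(c/k)I$. So the means agree and the covariances differ by at most $R^C$.

Under the normal law, $\ell$ and $q$ are linear and quadratic forms in $d$ standard normal variables, with coefficients at most $\sqrt kR^C$ and $R^C$ respectively. The log moment generating function of $\ell+q$ is therefore bounded by $k$ on a complex ball of radius $R^{-C}$. This gives the bounds on the higher cumulants.

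*Step 2: posterior tails.* In case (ii), let $\mathcal A$ be the sure event. In case (i), let $\mathcal A$ be the event that $0<Y_i<n_i$ for at least $c_1k$ indices. For small $c_1>0$, $\Pr_{\theta_0}(\mathcal A)\to1$. If $\tau<1/R$, then
$$\Pr\nolimits_\theta(0<Y_i<n_i)\le\sqrt\tau\int\min(1,n_ie^{-|u|})\,du\le\frac{2+2c\log k}{\sqrt{R_0}}\to0,$$
so $\Pr_\theta(\mathcal A)\le e^{-k}$ in case (i). Combining this with the prior tails, we have in both cases
$$\int_{\Theta_R^c}\Pr\nolimits_\theta(\mathcal A)\,w(\theta)\,d\theta\le Ce^{-2c_2R},\qquad R_0\le R\le k,$$
for some $c_2>0$. The left side is the prior predictive expectation of $1_{\mathcal A}\,\pi(\Theta_R^c)$.

Let $\bar P$ be the law of the data when the prior is conditioned on $|\theta-\theta_0|\le1/k$. The prior predictive law is at least $C^{-1}k^{-d}\bar P$. Pinsker's inequality, applied to the laws of $u$, shows that $\bar P$ is within $Ck^{-1/2}$ of $\Pr_{\theta_0}$ in total variation. By Markov's inequality and a union bound over $R$, with probability tending to one,
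$$\pi(\Theta_R^c)\le e^{-c_2R}\qquad\text{for all }R_0\le R\le k.$$

*Step 3: conclusion.* On this event, $\{\theta\in\Theta_{R_0}:\pi(\theta)\ge1/k\}$ has posterior probability at least $1-k^{-1/2}$, since $\Theta_{R_0}$ has volume at most $R_0^C$. For $\theta$ in this set, apply Theorem 1 on $\Theta_R$ with $R=\lceil\log^3(kt)\rceil$. This gives (3) when $R\le k$. When $R>k$, the right side of (3) exceeds one. ∎

### S7 Proof of Proposition 3

Let $u_i\sim N(0,v)$, and give $\theta=1/v$ an exponential prior with rate $1/2$. Fix a large constant $s$ and split the units into three equal groups.

- In the first group, $y_i\sim N(u_i,1)$ and we observe $y_i=0$.
- In the second group, $y_i\sim N(u_i,s^4)$ and we observe $y_i=s^{5/2}$.
- The third group has no observations.

Up to a constant, the log likelihood is $k/3$ times
$$-\tfrac12\log(1+v)-\tfrac12\log(v+s^4)-\frac{s^5}{2(v+s^4)}.$$
This is at most $-s/4$ for $v\le s^2$, at most $-20\log s$ for $v\ge s^{20}$, and at least $-5\log s-2$ at $v=s^5$. Thus $\Theta=\{s^2\le v\le s^{20}\}$ carries all but an exponentially small part of the posterior, and $B=\{v\le s^2\}$ has $\pi(B)\to0$. The functions $\psi,\varphi,\log w$ are analytic and do not depend on $k$, and $\psi''>0$. The hypotheses of Corollary 1 therefore hold for large $k$.

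The approximate sampler draws $S\sim N(km,kq)$ in place of $\sum u_i^2$. It sets $v'=(1+S)/\chi^2_{k+2}$ if $S>-1$, and $v'=v$ otherwise. Here
$$m=\frac13\left\{\frac v{v+1}+\frac{vs^4}{v+s^4}+\frac{s^5v^2}{(v+s^4)^2}+v\right\},\qquad\frac23v^2\le q\le6m^2.$$
We have $m\le0.7v+s^5$ for all $v$, and $m\le0.7v+1$ on $B$.

Let $r=\lfloor k/1000\rfloor$. The $L^r$ norms of $S$ and $1/\chi^2_{k+2}$ are at most $km+\sqrt{rkq}$ and $1/(k-2r)$, and $\Pr(S\le0)\le e^{-k/12}$. Hence, given $v$,
$$\|v'\|_r\le0.8v+2s^5\quad\text{always},\qquad\|v'\|_r\le0.8v+2\quad\text{on }B.$$
Iterating with Minkowski's inequality has two consequences. A chain started in $\Theta$ has $\|v_t\|_r\le s^{20}$ for all $t$. A chain started in $\{v\le10\}$ first leaves $B$ at any given step with probability at most $(10/s^2)^r$.

Now let $10<v\le e^k$, with $k$ large. If $m\le4v$, the density of $S$ on $[0,k]$ is at least $(2\pi kq)^{-1/2}e^{-12k}$, and so $\Pr(v'\le10)\ge e^{-14k}$. If $m>4v$, then $v<s^5$, and $2v\le v'\le e^k$ with probability at least $1/4$. The second case cannot persist through more than $5\log_2s$ doublings. So there is an integer $J$, depending only on $s$, such that from any $v\le e^k$ the chain reaches $\{v\le10\}$ within $J$ steps with probability at least $e^{-15k}$.

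Start in $\Theta$ and consider the $t_0=\lceil e^{16k}\rceil$ steps that end at time $t$. If $v_t\notin B$, then within this window the chain exceeds $e^k$, or stays below $e^k$ without visiting $\{v\le10\}$, or visits $\{v\le10\}$ and later leaves $B$. The total probability of these events is at most
$$(t_0+1)(s^{20}e^{-k})^r+(1-e^{-15k})^{\lfloor t_0/J\rfloor}+t_0(10/s^2)^r.$$
For $s$ large enough, this tends to zero uniformly in $t$ and in the starting point. ∎
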